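# Jacobi-like relative value iteration with large step-sizes for ergodic risk-sensitive control of birth–death chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anugu, Pang and Sassone introduced a Jacobi-like relative value iteration (RVI) algorithm for ergodic risk-sensitive control. On a queue, their analysis covers step-sizes that are exponentially small in the capacity. We ask whether small step-sizes are needed on such models. Consider a controlled birth–death chain with the reference state at one end, and a constant step-size $\gamma$. If the transition matrix of every stationary policy has nonnegative eigenvalues, we prove that the algorithm converges geometrically from every initial condition for every $\gamma\in(0,2)$. This range does not depend on the costs, the risk parameter or the number of states, and the constant $2$ cannot be increased. If the eigenvalue condition holds only for the chain killed at the reference state, as it does for their single-server queue, the same conclusion holds for $\gamma\le 1/2$, while cycles can occur for every $\gamma\in(2/3,1)$. Both convergence results extend to uncontrolled reversible chains on arbitrary graphs. The Gauss–Seidel-like algorithm has no such range independent of the number of states. The proof treats the iteration as an oscillator and obtains its damping by counting sign changes.

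## 1. Introduction

The ergodic risk-sensitive control (ERSC) problem for a finite controlled Markov chain $X$ is to minimize
$$\limsup_{T\to\infty}\frac1{\delta T}\log \mathbb E\Big[e^{\delta\sum_{t=0}^{T-1}c(X_t,U_t)}\Big]$$
over control policies $U$. Its optimal value $\lambda^*$ and its optimal stationary policies are determined by a multiplicative Bellman equation. The standard RVI algorithm solves this equation by applying the Bellman operator and renormalizing at a reference state $n$.

Anugu, Pang and Sassone [3] proposed two alternatives, a Jacobi-like and a Gauss–Seidel-like algorithm, modelled on the average cost methods of Bertsekas [4]. Both perform one step of value iteration for the chain stopped at $n$, using the current estimate $\lambda^k$ of the optimal cost. They then correct $\lambda^k$ by a step-size times the residual at $n$. The analyses in [3, 4] take the step-size so small that the value iterates track the solution of the stopped problem. For a birth–death chain with $n\ge3$ states, the range obtained in [3] lies below $2^{1-2n}$ (see Remark 2.3). Yet the queueing experiments in [3] start from step-sizes close to one.

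In this paper we ask: *does the Jacobi-like algorithm need a small step-size on a queue at all?*

Our main result, Theorem 2.1, shows that it does not. It concerns controlled birth–death chains with the reference state at one end. When all transition matrices have nonnegative eigenvalues, as they do for lazy chains, every constant step-size in $(0,2)$ gives geometric convergence from every initial condition. When only the matrices killed at $n$ have nonnegative eigenvalues, every constant step-size in $(0,1/2]$ does. The second case covers the queue of [3] for all values of its parameters. The theorem includes $\delta=0$, which is the algorithm of [4]. Theorem 2.2 gives the same ranges for evaluating a fixed policy whose chain is reversible, with any reference state.

The size of the step matters for speed. When the optimal policy is unique and its chain is reversible with nonnegative eigenvalues, Theorem 2.3 bounds the asymptotic convergence factor from both sides for $\gamma\le1$. Exponentially small step-sizes force exponentially slow convergence. With a step-size of order one, the factor is bounded in terms of a spectral gap and one holding probability, however rarely the reference state is visited.

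A tracking argument cannot prove Theorem 2.1, because $\lambda^k$ may oscillate many times before value iteration for the stopped chain makes any progress. We instead view the update at the reference state as an oscillator attached to the end of the chain. The change in its energy involves two bilinear sums in which a flux through that end appears. We bound the first sum by an $\ell^1$ comparison with steady profiles. The second is the signed area of a planar curve. We bound the winding of this curve around each point by counting the sign changes between the iterate and a steady profile attached to that point, and then integrate over all points.

The sign count needs a variation-diminishing property of the nonlinear Bellman operator. Averaging its Jacobians along a segment does not give one, since total nonnegativity is not preserved by averaging. We use the multiplicative structure to represent a difference of two values of the operator through kernels that are all twisted by the same function.

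### 1.1. Literature review

RVI for the average cost problem is due to White [18], and its risk-sensitive form is analyzed in [5, 6, 8]. The closest works to ours are [3, 4], which treat general chains with a step-size bound that depends on the model. We know of no earlier model-independent range for these algorithms on chains of arbitrary size.

For two states, one control and $\gamma=1$, the Jacobi-like algorithm turns out to be a well-studied rational recurrence. Its global convergence is due to Kocić and Ladas [13] and Merino [14]; see Remark 2.4. The range $(0,2)$ resembles that of the Ostrowski–Reich theorem for successive overrelaxation, which we do not use.

Several ingredients come from elsewhere. Sign counting for tridiagonal systems goes back to Smillie [17], and Fiedler and Gedeon [10] constructed real-valued Lyapunov functions for such systems in continuous time. Discrete-time sign counting is developed in [1, 12], and [12] points out the difficulty with averaged Jacobians. Our iteration contains a negative feedback loop, so these convergence theorems do not apply to it. The area inequality is a discrete counterclockwise property in the sense of Angeli [2]. The $\ell^1$ comparison is the entropy inequality for monotone difference schemes of Crandall and Majda [9]. We combine the inequalities in the manner of the multiplier method of Zames and Falb [19].

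### 1.2. Organization of the paper

Section 2 describes the algorithms and states the results. Section 3 establishes the properties of the Bellman operator and the two inequalities. Section 4 proves Theorem 2.1, and Section 5 proves Theorems 2.2 and 2.3. Section 6 treats the queue and gives counterexamples. Section 7 lists open questions.

### 1.3. Notation

We write $\mathbf 1$ for the vector of ones, $e_n$ for the $n$-th unit vector, $1\{\cdot\}$ for an indicator, and $t^+=t\vee0$. Scalar functions act on vectors entrywise. A matrix is *totally nonnegative* if all its minors are nonnegative. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the model and on $\gamma$.

## 2. RVI algorithms and their convergence

### 2.1. ERSC problem

Let $S=\{1,\dots,n\}$ with $n\ge2$. The control set $\mathbb U(i)$ is a compact metric space, $p(i,j,u)$ is the transition probability and $c(i,u)\in\mathbb R$ is the running cost. For a stationary Markov policy $v$, let $P^v$ be its transition matrix. Let $P^v_0$ be $P^v$ without row and column $n$. We assume the following throughout.

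**Assumption 2.1.** The functions $c(i,\cdot)$ and $p(i,j,\cdot)$ are continuous, and every $P^v$ is irreducible.

For $\delta>0$, the Bellman operator in logarithmic form is
$$T_i(h)=\min_{u\in\mathbb U(i)}\Big\{c(i,u)+\frac1\delta\log\sum_jp(i,j,u)e^{\delta h(j)}\Big\}.\tag{2.1}$$
For $\delta=0$, the second term is $\sum_jp(i,j,u)h(j)$. There is a unique pair $(h^*,\lambda^*)$ with $T(h^*)=h^*+\lambda^*\mathbf 1$ and $h^*(n)=0$, and $\lambda^*$ is the optimal cost. This is [7, Theorem 3.1] for $\delta>0$ and is classical for $\delta=0$. We also use the twisted kernels
$$p_h(i,j,u)=\frac{p(i,j,u)e^{\delta h(j)}}{\sum_lp(i,l,u)e^{\delta h(l)}}.$$

### 2.2. The algorithms

Let $\tilde h$ denote $h$ with its $n$-th entry replaced by $0$. The *Jacobi-like RVI algorithm* with constant step-size $\gamma$ is
$$h^{k+1}=T(\tilde h^k)-\lambda^k\mathbf 1,\qquad \lambda^{k+1}=\lambda^k+\gamma h^{k+1}(n).\tag{2.2}$$
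The *Gauss–Seidel-like RVI algorithm* uses $h^{k+1}(j)$ in place of $h^k(j)$ for $j<i$ when it computes $h^{k+1}(i)$. We put $\mathrm{err}_k=\|h^k-h^*\|_\infty+|\lambda^k-\lambda^*|$.

**Remark 2.1.** With $V^k=e^{\delta h^k}$, these are Algorithms 1 and 2 of [3]. We read the factor $e^{\delta c-\lambda}$ in equations (2.6) and (2.8) there as $e^{\delta(c-\lambda)}$. This agrees with the derivation preceding those equations and makes $(V^*,\lambda^*)$ the fixed point.

### 2.3. Main results

We consider two alternative hypotheses.

* **(A)** Every $P^v$ has nonnegative eigenvalues, and $0<\gamma<2$.
* **(B)** Every $P_0^v$ has nonnegative eigenvalues, and $0<\gamma\le 1/2$.

**Theorem 2.1.** *Let $\delta\ge0$ and $p(i,j,u)=0$ for $|i-j|>1$, and suppose that (A) or (B) holds. Then the iterates of (2.2) satisfy $\sup_k\mathrm{err}_k\le C\,\mathrm{err}_0$. Moreover, for every $R>0$ there are $C_R<\infty$ and $\varrho_R<1$ such that*
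$$\mathrm{err}_k\le C_R\,\varrho_R^k\,\mathrm{err}_0\qquad\text{for all }k,\text{ whenever }\mathrm{err}_0\le R.$$

**Theorem 2.2.** *Let $\delta>0$. Suppose that there is one control in each state, that the chain is reversible, and that (A) or (B) holds. Then the iterates of (2.2) converge geometrically to $(h^*,\lambda^*)$ from every initial condition.*

The constants in these theorems depend on the model. The next result describes the asymptotic rate. Suppose that the minimum in $T(h^*)$ is attained by a unique policy $v^*$. By Danskin's theorem, $T$ is differentiable at $h^*$ with derivative $Q_{ij}=p_{h^*}(i,j,v^*(i))$. Let $\varrho(\gamma)$ be the spectral radius of the derivative of (2.2) at its fixed point.

**Theorem 2.3.** *Let $\delta\geq0$. Suppose that $v^*$ is unique and that $P^{v^*}$ is reversible with nonnegative eigenvalues. Let $\mu_2$ be the second largest eigenvalue of $Q$. Then, for $0<\gamma\le1$,*
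$$1-\sqrt\gamma\;\le\;\varrho(\gamma)\;\le\;\max\Big\{\mu_2,\;1-\frac{\gamma\,Q_{nn}}{10}\Big\}.$$

For comparison, $\mu_2$ is the asymptotic factor of the standard RVI algorithm.

**Remark 2.2.** For birth–death or reversible chains, the eigenvalue condition in (A) holds if $p(i,i,u)\ge1/2$. This can always be arranged by an aperiodicity transformation as in [8]. For $\delta>0$, add $e^{\delta\max c}\,1\{i=j\}$ to $e^{\delta c(i,u)}p(i,j,u)$ and absorb the row sums into the cost. This changes neither $h^*$ nor the optimal policies.

**Remark 2.3.** The step-size bound in [3, Appendix D] is at most $1-\beta_m$, where $\beta_m$ is the contraction constant of that paper. For a birth–death chain with $n\ge3$, its definition gives $1-\beta_m\le2^{1-2n}$. In the setting of Theorem 2.3, such step-sizes give $\varrho(\gamma)\ge1-2^{1-n}$.

As an example, take a constant cost and the walk that steps up with probability $1/8$, steps down with probability $3/8$, and otherwise stays put. Here $\mu_2=\frac12+\frac{\sqrt3}4\cos\frac\pi n$ and $Q_{nn}=5/8$. Hence $\varrho(1/2)\le31/32$ for every $n$.

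**Remark 2.4.** Let $n=2$, $\gamma=1$ and $\delta>0$, with one control. Put $M_{ij}=e^{\delta c(i)}p(i,j)$ and suppose that these numbers are positive. Then $t_k=M_{21}V^k(1)/M_{22}$ satisfies
$$t_{k+1}=\frac{\mathsf p+\mathsf q\,t_k}{1+t_{k-1}},\qquad \mathsf p=\frac{M_{12}M_{21}}{M_{22}^2},\quad \mathsf q=\frac{M_{11}}{M_{22}}.$$
Hypothesis (A) is the case $\mathsf p\le\mathsf q$, settled in [13]. The case $\mathsf p>\mathsf q$ was conjectured by Ladas and proved in [14]. It is not contained in our theorems.

We end this section with the three properties behind Theorem 2.1.

* **(P1)** The Bellman operator diminishes sign changes of discrete gradients (Proposition 3.1).
* **(P2)** The flux $w_k$ at the reference end satisfies an entropy inequality (Proposition 3.2).
* **(P3)** The same flux satisfies an area inequality (Proposition 3.3).

Both (P2) and (P3) are derived from (P1). Together with an energy identity, they show that the iterates are bounded and that $\sum_kw_k^2<\infty$. Geometric convergence follows from this.

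## 3. Properties of the Bellman operator of a birth–death chain

In Sections 3 and 4, the hypotheses of Theorem 2.1 are in force, and we fix one of (A) and (B). We relabel the states by their distance from $n$. Thus the states are $0,\dots,m$ with $m=n-1$, and the reference state is $0$. By Assumption 2.1, the probabilities of moving to a neighbouring state are bounded away from zero.

Put $\Phi(x)=T(h^*+x)-h^*-\lambda^*\mathbf 1$ and $\nabla x=(x_i-x_{i-1})_{i=1}^m$. The map $\Phi$ commutes with adding constants. Hence, with $d=\nabla x$,
$$\Phi_0(x)=x_0+\psi(d_1),\qquad \Phi_i(x)=x_i+\varphi_i(d_i,d_{i+1})\quad(1\le i\le m),$$
where $\psi$ and $\varphi_i$ vanish at the origin. The function $\varphi_m$ does not depend on its second argument, and we set $d_{m+1}=0$.

Let $x^k=\tilde h^k-h^*$, $d^k=\nabla x^k$ and $y_k=\lambda^k-\lambda^*$. Write $\psi_k=\psi(d_1^k)$ and $\varphi_i^k=\varphi_i(d_i^k,d_{i+1}^k)$. The residual at the reference state is $\psi_k-y_k$, and (2.2) becomes
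$$
\begin{aligned}
y_{k+1}&=(1-\gamma)y_k+\gamma\psi_k,\\
d_1^{k+1}&=d_1^k+\varphi_1^k-y_k,\\
d_i^{k+1}&=d_i^k+\varphi_i^k-\varphi_{i-1}^k\qquad(2\le i\le m).
\end{aligned}\tag{3.1}
$$
Put $\epsilon_k=|y_k|+\|d^k\|_\infty$ and $\bar\epsilon_K=\max_{k\le K}\epsilon_k$.

### 3.1. A linear representation of differences

Let $f(t)=e^{\delta t}$ if $\delta>0$, and $f(t)=t$ if $\delta=0$.

**Lemma 3.1.** *For any $x,\bar x$, there is a tridiagonal stochastic matrix $P$ such that*
$$f\big(\Phi(x)-\Phi(\bar x)\big)=Pf(x-\bar x).$$
*Row $i$ of $P$ is a convex combination of two rows of the form $p_h(i,\cdot,u)$, where $h=h^*+\bar x$.*

*Proof.* Let $T_i^u$ be the expression in braces in (2.1). Then
$$f\big(T_i^u(h^*+x)-T_i^u(h)\big)=\sum_jp_h(i,j,u)f(x_j-\bar x_j).$$
The number $f(\Phi_i(x)-\Phi_i(\bar x))$ is at most this quantity when $u$ is a minimizer at $h$. It is at least this quantity when $u$ is a minimizer at $h^*+x$. It is therefore a convex combination of the two. ∎

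**Lemma 3.2.**

1. *The functions $\psi$, $-\varphi_i(\cdot,t)$ for $i\le m$, and $\varphi_i(t,\cdot)$ for $i<m$ have difference quotients in $(0,1]$. These quotients are bounded away from zero when all arguments lie in a bounded set.*
2. *For every $d$, $\|d\|_\infty\le C\big(|\psi(d_1)|\vee\max_i|\varphi_i(d_i,d_{i+1})|\big)$.*
3. *Along (3.1), $\max_i|\varphi_i^{k+1}|\le|y_k|\vee\max_i|\varphi_i^k|$.*

*Proof.* Raise one coordinate $x_j$ by $t>0$. By Lemma 3.1 and the convexity of $f$, this raises $\Phi_i$ by an amount in $[P_{ij}t,\,t]$. Taking $j=i\pm1$ gives part 1.

Taking $\bar x=0$ gives $\Phi(x)\ge Px$. Thus $\psi(d_1)\ge P_{01}d_1$ and $\varphi_i\ge P_{i,i+1}d_{i+1}-P_{i,i-1}d_i$, and the off-diagonal entries have a positive lower bound independent of $x$. These inequalities bound $d_1,d_2,\dots,d_m$ successively from above. They also bound $d_m,d_{m-1},\dots,d_1$ successively from below. This gives part 2.

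For part 3, apply Lemma 3.1 to $\bar x=x^k$ and $x=x^{k+1}+y_k\mathbf 1$. Then $x-\bar x=(y_k,\varphi_1^k,\dots,\varphi_m^k)$, and $\Phi_i(x)-\Phi_i(\bar x)=\varphi_i^{k+1}$ for $i\ge1$. ∎

In particular $\epsilon_{k+1}\le C\epsilon_k$, $\mathrm{err}_{k+1}\le C\epsilon_k$ and $\epsilon_0\le C\,\mathrm{err}_0$. It therefore suffices to prove Theorem 2.1 with $\epsilon_k$ in place of $\mathrm{err}_k$.

### 3.2. The variation-diminishing property

The *pattern* of a real vector is the alternating word in $+$ and $-$ obtained by deleting zero entries and merging equal consecutive signs. Write $\xi'\preceq\xi$ if the pattern of $\xi'$ is a subsequence of that of $\xi$. Equivalently, it is shorter or identical. This relation is transitive, and the following rules are immediate.

* **(S1)** If $\xi'$ is obtained by deleting entries of $\xi$, then $\xi'\preceq\xi$.
* **(S2)** If $\xi'\preceq\xi$, then $(\xi',\sigma)\preceq(\xi,\sigma)$ for every real $\sigma$.
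* **(S3)** If $\xi'\preceq\xi$, then $(\xi_1,\xi')\preceq\xi$.
* **(S4)** If $\alpha\ne0$ and $(\alpha,\xi')\preceq(\alpha',\xi)$, then $(\alpha,\xi')\preceq(\alpha,\xi)$.

For (S4), note that the subsequence cannot use the entry $\alpha'$ unless it has the sign of $\alpha$.

We use the classical variation-diminishing theorem [15, Chapter 3]. A totally nonnegative matrix $J$ does not increase the number of sign changes of a vector $\xi$. If that number is preserved and $J\xi\ne0$, then the first nonzero sign is preserved too. In our notation, $J\xi\preceq\xi$.

We also use the fact that, for a tridiagonal matrix with nonnegative off-diagonal entries,
$$\text{eigenvalues}\ge0\iff\text{principal minors}\ge0\iff\text{totally nonnegative}.\tag{3.2}$$
For the first equivalence, replace each pair of opposite off-diagonal entries by their geometric mean. This makes the matrix symmetric and preserves its principal minors. For the second, every nonzero minor of a tridiagonal matrix is a product of principal minors and off-diagonal entries.

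Define
$$r(t)=t-\psi(t)\ \text{ under (A)},\qquad r(t)=t\ \text{ under (B)}.$$
The function $r$ is strictly increasing. Indeed, under (A) the $2\times2$ principal minors force $p(0,0,u)>0$, so the difference quotients of $\psi$ are below $1$ by Lemma 3.1. Define $H:\mathbb R^m\to\mathbb R^m$ by
$$H_1(d)=r(d_1)+\varphi_1(d_1,d_2),\qquad H_i(d)=d_i+\varphi_i(d_i,d_{i+1})-\varphi_{i-1}(d_{i-1},d_i)\quad(i\ge2).$$

**Proposition 3.1.** *For all $d,\bar d$, we have $H(d)-H(\bar d)\preceq d-\bar d$. In particular, $H$ is order preserving.*

*Proof.* Choose $x,\bar x$ with gradients $d,\bar d$, and take $P$ from Lemma 3.1. Under (A), let $\Phi^\circ=\Phi$ and $P^\circ=P$. Under (B), obtain $\Phi^\circ$ by replacing $\Phi_0(x)$ with $x_0$, and obtain $P^\circ$ by replacing row $0$ with $(1,0,\dots,0)$. In both cases
$$\nabla\Phi^\circ(x)=H(\nabla x),\qquad f\big(\Phi^\circ(x)-\Phi^\circ(\bar x)\big)=P^\circ\omega,\quad\text{where }\omega=f(x-\bar x).$$

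Determinants are linear in each row. So each principal minor of $P$ is a convex combination of the corresponding minors of matrices $D_1P^vD_2$, with $D_1,D_2$ positive diagonal. By (3.2) and the hypothesis, $P^\circ$ has nonnegative principal minors, and hence nonnegative eigenvalues.

We have $\nabla P^\circ=J\nabla$, where $J$ is the tridiagonal matrix, familiar from Siegmund duality [16], with
$$J_{i,i-1}=P^\circ_{i-1,i-2},\qquad J_{ii}=1-P^\circ_{i,i-1}-P^\circ_{i-1,i},\qquad J_{i,i+1}=P^\circ_{i,i+1}.$$
Since $\nabla$ is onto, every eigenvalue of $J$ is an eigenvalue of $P^\circ$. By (3.2), $J$ is totally nonnegative. Finally, $f$ is strictly increasing. So $\nabla\omega$ has the signs of $d-\bar d$, and $J\nabla\omega$ has the signs of $H(d)-H(\bar d)$. ∎

### 3.3. Comparison with steady profiles

For $k\ge1$, put $\hat d^k=H_1(d^{k-1})$. By (3.1), $H(d^{k-1})=(\hat d^k,d_2^k,\dots,d_m^k)$. Define the flux $w_k$ for $k\ge1$, and the level $\zeta_k$ for $k\ge0$, by
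$$
\begin{aligned}
&\text{(A)}:&& w_k=\hat d^k-r(d_1^k),&&\zeta_k=\psi_k;\\
&\text{(B)}:&& w_k=\hat d^{k+1}-r(d_1^k)=\varphi_1^k,&&\zeta_k=\hat d^{k+1}.
\end{aligned}
$$
In both cases, the second line of (3.1) gives
$$\zeta_k-\zeta_{k-1}=w_k-y_{k-1}.\tag{3.3}$$

Given $(a,b)\in\mathbb R^2$, we construct a *profile of constant flux $b$*. Put $s_1=a$. As long as $i<m$ and the equation $\varphi_i(s_i,s_{i+1})=b$ has a solution, let $s_{i+1}$ be that solution, which is unique. Let $\ell$ be the last index reached. The function $\varphi_\ell(s_\ell,\cdot)-b$ has a constant sign $\sigma\in\{-1,0,1\}$, and $\sigma=0$ is possible only if $\ell=m$.

Put $\hat s_1=r(a)+b$, and $\hat s_i=s_i$ for $i\ge2$. For $\bar d^k=(s_1,\dots,s_\ell,d^k_{\ell+1},\dots,d_m^k)$, we have
$$H_i(\bar d^k)=\hat s_i+t_k1\{i=\ell\}\quad(i\le\ell),\qquad t_k=\varphi_\ell(s_\ell,d^k_{\ell+1})-b,\tag{3.4}$$
and $t_k$ has sign $\sigma$.

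Lemma 3.2(1), Proposition 3.1 and the recursion (3.1) are invariant under changing the signs of all variables and replacing $\psi(t)$ and $\varphi_i(t,t')$ by $-\psi(-t)$ and $-\varphi_i(-t,-t')$. Each one-sided estimate below therefore has a mirror image.

**Proposition 3.2.** *For all $K$,*
$$\sum_{k=1}^K\psi_kw_k\le C\epsilon_0\bar\epsilon_K.\tag{3.5}$$
*Moreover, there are numbers $L_k\in[0,C\epsilon_{k-1}]$ such that*
$$L_{k+1}\le L_k+|w_k|-|\varphi_m^k|\qquad(k\ge1).\tag{3.6}$$

*Proof.* Take $a\ge0$ and $b=0$. If $s_i\ge0$, then $\varphi_i(s_i,0)\le0$. By induction, all $s_i$ are nonnegative, and $\sigma\le0$. Since $H$ is order preserving, (3.4) gives, for $i\le\ell$,
$$\big(H_i(d^k)-\hat s_i\big)^+\le\big(H_i(d^k)-H_i(\bar d^k)\big)^+\le H_i(d^k\vee\bar d^k)-H_i(\bar d^k).$$
Sum over $i\le\ell$, using $\sum_{i\le\ell}H_i(d)=r(d_1)+\sum_{i=2}^\ell d_i+\varphi_\ell(d_\ell,d_{\ell+1})$. We obtain
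$$\big(\hat d^{k+1}-r(a)\big)^++\sum_{i=2}^\ell(d_i^{k+1}-s_i)^+\le\big(r(d_1^k)-r(a)\big)^++\sum_{i=2}^\ell(d_i^k-s_i)^++\Delta_k,$$
where $\Delta_k=\varphi_\ell(d_\ell^k\vee s_\ell,d^k_{\ell+1})-\varphi_\ell(s_\ell,d^k_{\ell+1})\le0$.

Let $\Sigma_k=\sum_{i=2}^\ell(d_i^k-s_i)^+$ under (B). Under (A), add $(\hat d^k-r(a))^+$ to this sum. In both cases the definition of $w_k$ gives
$$
\begin{aligned}
\Sigma_{k+1}-\Sigma_k&\le\big(r(d_1^k)-r(a)\big)^+-\big(r(d_1^k)+w_k-r(a)\big)^++\Delta_k\\
&\le-1\{d_1^k>a\}\,w_k+\Delta_k.
\end{aligned}\tag{3.7}
$$
Since $r(a)\geq0$ and $s_i\ge0$, we have $\Sigma_1\le C\epsilon_0$ uniformly in $a$. Hence $\sum_{k=1}^K1\{d_1^k>a\}w_k\le C\epsilon_0$. Integrating against $d\psi(a)$ over $0\le a\le\bar\epsilon_K$ gives $\sum_{k=1}^K\psi_k^+w_k\le C\epsilon_0\bar\epsilon_K$. Adding the mirror image proves (3.5).

For $a=0$, we have $\ell=m$, $s=0$ and $\Delta_k=-|\varphi_m^k|\,1\{d_m^k>0\}$. Adding (3.7) to its mirror image gives (3.6). Here $L_k=\sum_{i\ge2}|d_i^k|$ under (B), with $|\hat d^k|$ added under (A). ∎

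**Proposition 3.3.** *For all $K$,*
$$\sum_{k=1}^Kw_k(\zeta_k-\zeta_{k-1})\le C\epsilon_0\bar\epsilon_K.\tag{3.8}$$

*Proof.* Fix $b>0$ different from $w_1,\dots,w_K$. For $a\in\mathbb R$, put
$$\xi^k=(d_1^k-s_1,\;d_2^k-s_2,\dots,d_\ell^k-s_\ell,\;\sigma).$$
Let $\hat\xi^k$ be the same vector with first entry $\hat d^k-\hat s_1$. Each $s_i$ and $\hat s_1$ is strictly increasing in $a$ where it is defined, and $\varphi_m$ is strictly decreasing. After excluding finitely many $a$, these vectors have no zero entry for $k\le K+1$. By construction,
$$\xi^k_{i+1}\text{ has the sign of }\varphi_i(s_i,d^k_{i+1})-b\qquad(1\le i\le\ell).\tag{3.9}$$

By Proposition 3.1, (S1) and (S2),
$$\Big(\big(H_i(d^k)-H_i(\bar d^k)\big)_{i\le\ell},\;\sigma\Big)\preceq\xi^k.$$
By (3.4), adding $t_k$ to entry $\ell$ on the left gives $\hat\xi^{k+1}$. That entry either keeps its sign or acquires the sign $\sigma$ of the next entry. Therefore
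$$\hat\xi^{k+1}\preceq\xi^k.\tag{3.10}$$

Under (A), let $\vartheta=\psi(a)$ and $\rho^k=\hat\xi^k$. Under (B), let $\vartheta=a+b$, and let $\rho^k$ be $\xi^k$ without its first entry. Put $\alpha_k=\zeta_k-\vartheta$. We claim the following.

* **(i)** $(\alpha_k,\rho^{k+1})\preceq\xi^k$ for $k\ge0$, and $(\alpha_k,\rho^{k+1})\preceq(\alpha_k,\rho^k)$ for $k\ge1$.
* **(ii)** If $\alpha_k$ and $w_k-b$ have the same sign, then the first entry $\rho^k_1$ has that sign too.

*Case (A).* Here $\alpha_k$ has the sign of $\xi_1^k=d_1^k-a$. The first part of (i) follows from (3.10) and (S3). Deleting the second entry of $(\alpha_k,\rho^k)$ leaves the signs of $\xi^k$, which gives the second part. Claim (ii) follows from $\rho_1^k=(w_k-b)+(r(d_1^k)-r(a))$.

*Case (B).* Here $(\alpha_k,\rho^{k+1})=\hat\xi^{k+1}$, so (i) follows from (3.10) and (S4). For (ii), suppose that $\alpha_k>0$ and $w_k>b$. If $d_1^k>a$, then $\varphi_1(a,d_2^k)\ge w_k>b$. If $d_1^k<a$, then $a+\varphi_1(a,d_2^k)\ge d_1^k+\varphi_1^k=\zeta_k>a+b$. Either way, $\rho_1^k>0$ by (3.9). The case of negative signs is symmetric.

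Let $N(\xi)$ count the occurrences of $-+$ in the pattern of $\xi$. It is monotone for $\preceq$. For vectors without zero entries,
$$N(\alpha,\rho)=N(\rho)+1\{\alpha<0<\rho_1\}.$$
Put $I_k=1\{\zeta_k>\vartheta\}-1\{\zeta_{k-1}>\vartheta\}$. By (ii), if $I_k=1$ and $w_k>b$, then $\rho^k_1>0$. Likewise, if $I_k=-1$ and $w_k<b$, then $\rho_1^k<0$. Together with (i), this gives
$$
\begin{aligned}
1\{w_k>b\}\,I_k\le1\{\rho_1^k>0\}\,I_k&=N(\alpha_{k-1},\rho^k)-N(\alpha_k,\rho^k)\\
&\le N(\alpha_{k-1},\rho^k)-N(\alpha_k,\rho^{k+1}).
\end{aligned}
$$
The sum over $1\le k\le K$ telescopes and is at most $N(\alpha_0,\rho^1)\le N(\xi^0)\le m$.

If $N(\xi^0)\ge1$, then $\xi_i^0<0<\xi^0_{i+1}$ for some $i$. By (3.9), $\varphi_i^0\ge\varphi_i(s_i,d_{i+1}^0)>b$, and so $b<2\epsilon_0$. We conclude that
$$\sum_{k=1}^K1\{w_k>b\}\big(1\{\zeta_k>\vartheta\}-1\{\zeta_{k-1}>\vartheta\}\big)\le m\,1\{b<2\epsilon_0\}.$$
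This holds for all but finitely many $\vartheta$ between $\min_{k\le K}\zeta_k$ and $\max_{k\le K}\zeta_k$. That interval has length at most $6\bar\epsilon_K$. Integrate over it, and then over $b>0$, to get
$$\sum_{k=1}^Kw_k^+(\zeta_k-\zeta_{k-1})\le12m\,\epsilon_0\bar\epsilon_K.$$
Adding the mirror image proves (3.8). ∎

## 4. Proof of Theorem 2.1

Put
$$\kappa=2-\gamma,\qquad E_k=\psi_k^2-\psi_ky_k+\frac{y_k^2}\gamma,\qquad g_k=y_{k-1}+\psi_k-\psi_{k-1}.$$
Since $\gamma<4$, the energy $E_k$ is a positive definite form in $(\psi_k,y_k)$. The first line of (3.1) reads
$$y_k=y_{k-1}+\gamma(\psi_k-g_k).\tag{4.1}$$
Substitute (4.1) into $E_k$, and substitute $\psi_{k-1}=\psi_k-g_k+y_{k-1}$ into $E_{k-1}$. This gives the identity
$$E_k-E_{k-1}=g_k\big(\kappa\psi_k+\psi_k-\psi_{k-1}\big)-\kappa g_k^2.\tag{4.2}$$
We first show that, for all $K$,
$$y_K^2+\psi_K^2+\sum_{k=1}^{K-1}w_k^2\le C\epsilon_0\bar\epsilon_K.\tag{4.3}$$

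### 4.1. Proof of (4.3) in the case of (A)

Here $\zeta_k=\psi_k$, and $g_k=w_k$ by (3.3). Sum (4.2) and apply (3.5) and (3.8):
$$E_K+\kappa\sum_{k=1}^Kw_k^2\le E_0+C\epsilon_0\bar\epsilon_K.$$
Since $\kappa>0$ and $E_0\le C\epsilon_0^2$, this proves (4.3).

### 4.2. Proof of (4.3) in the case of (B)

The functions $\psi(t)$ and $t-\psi(t)$ are nondecreasing. Put
$$\Theta_k=\int_0^{d_1^k}\psi(t)\,d\big(t-\psi(t)\big)\in[0,\epsilon_k^2].$$
By (3.1), the increment of $d_1^k-\psi_k$ from $k$ to $k+1$ equals $w_k-g_{k+1}$. Monotonicity therefore gives
$$\Theta_{k+1}-\Theta_k\le\psi_{k+1}(w_k-g_{k+1}),\qquad 0\le(\psi_{k+1}-\psi_k)(w_k-g_{k+1}).$$
Add $\kappa$ times the first inequality, and the second inequality, to (4.2) at time $k+1$. With $\mathcal E_k=E_k+\kappa\Theta_k$, we get
$$\mathcal E_{k+1}-\mathcal E_k\le w_k\big((1+\kappa)\psi_{k+1}-\psi_k\big)-\kappa g_{k+1}^2.$$

For $k\geq1$, the definition of $g_{k+1}$, (4.1) and (3.3) give
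$$\psi_{k+1}=(\kappa-1)\psi_k+(\zeta_k-\zeta_{k-1})-w_k+g_{k+1}+\gamma g_k.$$
Consequently,
$$
\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k\le{}&(\kappa^2-2)\,\psi_kw_k+(1+\kappa)\,w_k(\zeta_k-\zeta_{k-1})\\
&+(1+\kappa)\big(w_kg_{k+1}+\gamma w_kg_k-w_k^2\big)-\kappa g_{k+1}^2.
\end{aligned}
$$
Since $\kappa\ge3/2$, we have $\kappa^2>2$. So (3.5) and (3.8) bound the sum of the first line. In the second line, use $wg\le\frac58w^2+\frac25g^2$. For $\gamma\le1/2$,
$$\tfrac58(1+\gamma)\le\tfrac{15}{16},\qquad \tfrac25(1+\kappa)(1+\gamma)\le\tfrac32\le\kappa.$$
Summing over $1\le k\le K-1$ therefore gives
$$\mathcal E_K+\frac{1+\kappa}{16}\sum_{k=1}^{K-1}w_k^2\le\mathcal E_1+Cg_1^2+C\epsilon_0\bar\epsilon_K.$$
The first two terms on the right are at most $C\epsilon_0^2$. This proves (4.3).

### 4.3. Completing the proof of Theorem 2.1

By parts 2 and 3 of Lemma 3.2 and by (4.3),
$$\bar\epsilon_K\le C\Big(\epsilon_0+\max_{k\le K}\big(|y_k|+|\psi_k|\big)\Big)\le C\sqrt{\epsilon_0\bar\epsilon_K}.$$
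Hence
$$\sup_k\epsilon_k\le C\epsilon_0,\qquad\sum_{k\ge1}w_k^2\le C\epsilon_0^2.\tag{4.4}$$
This proves the first assertion.

Now let $\epsilon_0\le R$, and allow constants to depend on $R$. By (4.4) and Lemma 3.2(1), $|d_i^k|\le C(|\varphi_i^k|+|d_{i+1}^k|)$. By (3.1),
$$\varphi_{i-1}^k=\varphi_i^k+d_i^k-d_i^{k+1}\quad(i\ge2),\qquad y_k=\varphi_1^k+d_1^k-d_1^{k+1}.$$
Downward induction from $i=m$ gives $\epsilon_k\le C\sum_{l=0}^m|\varphi_m^{k+l}|$. Put $W_k=\sum_{l=0}^m|w_{k+l}|$. Then (3.6) yields
$$\epsilon_k\le C\,(L_k-L_{k+m+1}+W_k)\qquad(k\ge1).\tag{4.5}$$

We also have $L_{k+m+1}\le C\epsilon_{k+m}\le C\epsilon_k$. Inserting (4.5) and rearranging gives $L_{k+m+1}\le\beta(L_k+W_k)$ for some $\beta<1$. By (4.4), $\sum_kW_k^2\le C\epsilon_0^2$. Therefore $\sum_kL_k^2\le C\epsilon_0^2$, and (4.5) gives $\sum_k\epsilon_k^2\le C\epsilon_0^2$.

The iteration is autonomous, and its orbit is bounded by (4.4). Restarting it at time $K$ gives $\sum_{k\ge K}\epsilon_k^2\le C_1\epsilon_K^2$, with one constant $C_1>1$ for all $K$. It follows that
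$$\sum_{k\ge K+1}\epsilon_k^2\le(1-C_1^{-1})\sum_{k\ge K}\epsilon_k^2.$$
Thus $\epsilon_K^2\le C_1(1-C_1^{-1})^K\epsilon_0^2$. ∎

## 5. Proofs of Theorems 2.2 and 2.3

We return to the original labelling of the states.

### 5.1. Proof of Theorem 2.2

We reduce to a birth–death chain by Lanczos tridiagonalization. Let $M_{ij}=e^{\delta c(i)}p(i,j)$, $V^k=e^{\delta h^k}$ and $\tilde V^k=e^{\delta\tilde h^k}$. Then $V^{k+1}=e^{-\delta\lambda^k}M\tilde V^k$.

Let $\pi$ be the stationary law of the chain. The matrix $M$ is self-adjoint for the inner product with weights $\pi_ie^{-\delta c(i)}$, which we scale so that $\|e_n\|=1$. Its quadratic form is a positive multiple of $\sum_{i,j}\pi_ip(i,j)V(i)V(j)$. Let $A$ be $M$ with row and column $n$ set to zero. Then $A$ is positive semidefinite, and so is $M$ under (A).

Apply the Gram–Schmidt procedure to $e_n,Me_n,M^2e_n,\dots$. This gives an orthonormal basis $f_0=e_n,f_1,\dots,f_l$ of an $M$-invariant subspace, with $l\ge1$. In this basis, $M$ is a symmetric tridiagonal matrix $\hat M$ with positive off-diagonal entries. Its block $\hat A$ with indices $1,\dots,l$ represents $A$, so it is positive semidefinite. Also $\hat M_{00}=M_{nn}\ge0$. Thus $\hat M$ is entrywise nonnegative.

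Dividing by row sums, write $\hat M_{ij}=e^{\delta\hat c(i)}\hat p(i,j)$. By (3.2), the birth–death chain $\hat p$, with reference state $0$ at one end, satisfies the same hypothesis (A) or (B). The coordinates $\hat V_i^k=\langle f_i,V^k\rangle$, together with the same $\lambda^k$, obey the multiplicative form of (2.2) for this model. To apply Theorem 2.1, we must show that they are eventually positive.

We have $\hat V_0^k=V^k(n)>0$. The vector $(\hat V_i^k)_{i\ge1}$ is a positive multiple of $\hat A^k(\hat V_i^0)_{i\ge1}$ plus a nonnegative vector. If $\hat A=0$, then $l=1$ and $\hat V_1^1=e^{-\delta\lambda^0}\hat M_{10}>0$.

Otherwise, $\hat A$ is irreducible and positive semidefinite. So $\nu^{-k}\hat A^k\to\hat u\hat u^\top$, where $\nu$ is its Perron root and $\hat u>0$ is the unit Perron vector. Put $u=\sum_{i\ge1}\hat u_if_i\ne0$. Then $\nu^{-k}A^kf_1\to\hat u_1u$. Both $A$ and $f_1$ are entrywise nonnegative, so $u\ge0$. Hence $\sum_{i\geq1}\hat u_i\hat V_i^0=\langle u,V^0\rangle>0$, which gives eventual positivity.

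Theorem 2.1 now shows that $e^{\delta\lambda^k}$ converges geometrically to the Perron root of $\hat M$. This root is $e^{\delta\lambda^*}$, because the Perron vector of $M$ has a nonzero projection on the invariant subspace. Finally, for $i<n$,
$$V^{k+1}(i)=e^{-\delta\lambda^k}\big((AV^k)(i)+M_{in}\big).$$
By irreducibility, the spectral radius of $A$ is below $e^{\delta\lambda^*}$. So $V^k\to e^{\delta h^*}$ geometrically. ∎

### 5.2. Proof of Theorem 2.3

Let $Q_0$ be $Q$ without row and column $n$, and let $q=(Q_{nj})_{j<n}$. In the variables $(h(1),\dots,h(n-1),\lambda)$, the derivative of (2.2) is
$$\begin{pmatrix}Q_0&-\mathbf 1\\ \gamma q^\top&1-\gamma\end{pmatrix}.$$
To find its characteristic polynomial, use linearity in the last row, and compare with $z-Q$ after adding all other columns to the last one. This gives
$$\Pi(z)=(z-1)\det(z-Q_0)+\gamma\,\frac{\det(z-Q)}{z-1}.\tag{5.1}$$
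This formula does not use reversibility.

The matrix $Q$ is obtained from $P^{v^*}$ by positive row and column scalings. It is therefore reversible with nonnegative eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n$. The eigenvalues $\nu_i$ of $Q_0$ interlace them: $\mu_i\ge\nu_i\ge\mu_{i+1}$.

*Lower bound.* If the interlacing is strict, then $\Pi(\mu_i)$ has sign $(-1)^i$ and $\Pi(\nu_i)$ has sign $(-1)^{i-1}$, for $2\le i\le n-1$. So $n-2$ of the roots can be labelled $z_i\in[\nu_i,\mu_i]$. By continuity in the numbers $\mu_i,\nu_i$, this holds without strictness. Since $\Pi(1)=\gamma\prod_{i\ge2}(1-\mu_i)$, the other two roots satisfy $|1-z'||1-z''|\le\gamma(1-\mu_n)\le\gamma$. One of them has modulus at least $1-\sqrt\gamma$.

*Upper bound.* Let $z$ be a root of $\Pi$. Then $z\ne1$, and by (5.1) there is a complex vector $Y\neq0$ with
$$QY=zY+\frac{(z-1)^2}\gamma\,Y_ne_n.\tag{5.2}$$
Let $\pi$ now be the stationary law of $Q$, and normalize $Y$ in $L^2(\pi)$. Put $\theta=\pi_n|Y_n|^2$ and $\mu=\langle Y,QY\rangle\in[0,1]$. By (5.2) and $0\le Q\le I$,
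$$\mu=z+\frac{\theta(z-1)^2}\gamma,\qquad \mu\ge\|QY\|^2\ge|z|^2(1-\theta).\tag{5.3}$$
It suffices to consider three cases.

*Case (a): $z<0$.* Put $\beta=z+(1-z)^2/\gamma$, which exceeds $1$. Then $\mu-\|QY\|^2=(1-\theta)z(1-z)+\theta\beta(1-\beta)<0$. So this case does not occur.

*Case (b): $z>\mu_2$.* By (5.3), $z<1$. Integrating (5.2) against $\pi$ gives $|\pi(Y)|^2=(1-z)^2\pi_n\theta/\gamma^2$. We also have
$$\mu\le\mu_2+(1-\mu_2)|\pi(Y)|^2\le z+(1-z)|\pi(Y)|^2.$$
The first inequality rules out $\theta=0$. The second, with (5.3), gives $1-z\ge\gamma/\pi_n\ge\gamma$.

*Case (c): $z$ is not real, and $|z|\ge9/10$.* Then $\theta>0$, and $z,\bar z$ are the two roots of the quadratic equation in (5.3). Hence $|z|^2=1-\gamma\mu/\theta$. Apply the triangle inequality for the seminorm $\langle\cdot,Q\cdot\rangle^{1/2}$ to $Y_ne_n=Y-(Y-Y_ne_n)$:
$$\sqrt{\theta Q_{nn}}\le\sqrt\mu+\sqrt{1-\theta}\le(1+|z|^{-1})\sqrt\mu\le\sqrt{5\mu}.$$
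Thus $|z|^2\le1-\gamma Q_{nn}/5$, and so $|z|\le1-\gamma Q_{nn}/10$. ∎

## 6. Examples

### 6.1. Example: Service-effort control of a single-server queue

The model of [3, Section 5.1] has states $0,\dots,n$, arrival probability $\alpha\in(0,1)$, and a service probability $s$ chosen from a compact subset of $(0,1)$. We take the full state $n$ as the reference state. From a state $i<n$, a transition consists of a service attempt (if $i>0$) followed by a possible arrival. Hence $P_0^v=B^vB'$, where $B^v$ and $B'$ are bidiagonal with
$$B^v_{00}=1,\quad B^v_{i,i-1}=v(i),\quad B^v_{ii}=1-v(i)\ \ (i\ge1),\qquad B'_{ii}=1-\alpha,\quad B'_{i,i+1}=\alpha.$$
Both factors are totally nonnegative, and so is their product. By (3.2), $P_0^v$ has nonnegative eigenvalues. Theorem 2.1 therefore applies for every $\gamma\in(0,1/2]$, *whatever the capacity, the arrival probability, the control set, the costs and the risk parameter*.

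In the full state, $p(n,n-1,s)=s=1-p(n,n,s)$. Suppose that all service probabilities are at most $1-\alpha$. Then the factorization extends to $P^v$, with $B^v_{n,n-1}=v(n)/(1-\alpha)=1-B^v_{nn}$ and $B'_{nn}=1$. In that case every $\gamma\in(0,2)$ is allowed.

### 6.2. Examples: Limits on the step-size

We call the fixed point *unstable* if the derivative of the iteration there has an eigenvalue of modulus greater than one. This rules out the conclusions of Theorem 2.1.

**Proposition 6.1.**

1. *For every $\gamma>2$, there is a two-state model with nonnegative eigenvalues for which the fixed point of (2.2) is unstable.*
2. *For every $\gamma\in(2/3,1)$, there is a controlled two-state model satisfying the eigenvalue condition in (B) for which (2.2) has an orbit of period six.*
3. *For a deterministic cycle of length $n$, the fixed point of (2.2) is unstable when $\gamma>2/n$.*
4. *For every $n\ge2$ and $\gamma>4/(2n-1)$, there is a lazy birth–death model with $n$ states for which the fixed point of the Gauss–Seidel-like algorithm is unstable.*

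*Proof.* (1) Let $c=0$, and let both rows of the transition matrix be $(\varepsilon,1-\varepsilon)$. Its eigenvalues are $1$ and $0$. As $\varepsilon\to0$, one root of (5.1) tends to $1-\gamma<-1$.

(2) We prescribe a periodic orbit and fit the nonlinearity to it, in the spirit of the counterexamples to the discrete-time Kalman conjecture in [11]. Put
$$D=1-\gamma+\gamma^2,\qquad a=\frac{3-6\gamma+4\gamma^2}D,\qquad b=\frac{(3\gamma-2)(2-\gamma)}D.$$
Both $a$ and $b$ are positive. They are below $1$, since $1-a=(3\gamma-2)(1-\gamma)/D$ and $1-b=(1-\gamma)(5-4\gamma)/D$. Let $\chi$ be the odd function on $\mathbb U(1)=\{\pm1,\pm2,\pm3\}$ with $\chi(1)=a$, $\chi(2)=a+b$ and $\chi(3)=2a+b$. All its difference quotients lie in $(0,1)$.

Take $\delta=1$ and $K>0$. State $2$ moves to state $1$ at zero cost. In state $1$, let
$$p(1,1,u)=\frac1{1+e^{Ku}},\qquad c(1,u)=K\chi(u)+\log\frac{1+e^{-Ku}}2.$$
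Then
$$T_1(t,0)=\min_u\Big\{K\chi(u)+\log\frac{1+e^{t-Ku}}2\Big\}.$$
At $t=Ku'$, the control $u'$ gives $K\chi(u')$. Any other control gives at least $K(\chi(u)+(u'-u)^+)-\log2$, which is larger when $K$ is large. So, when $h^k(1)=Ku'$, the iteration reads
$$h^{k+1}(1)=K\chi(u')-\lambda^k,\qquad\lambda^{k+1}=(1-\gamma)\lambda^k+\gamma Ku'.$$
Substitution shows that it is solved by
$$\big(h^k(1)\big)_{k=0}^2=K\,(3,\,2,\,-1),\qquad(\lambda^k)_{k=0}^2=\frac{K\gamma}D\,(3\gamma-2,\;1+2\gamma,\;3-\gamma),$$
continued by $h^{k+3}(1)=-h^k(1)$ and $\lambda^{k+3}=-\lambda^k$.

(3) Here (5.1) is $\Pi(z)=(z-1)z^{n-1}+\gamma(1+z+\dots+z^{n-1})$. Its roots satisfy
$$\sum_j\frac1{1-z_j}=\frac{\Pi'(1)}{\Pi(1)}=\frac1{\gamma n}+\frac{n-1}2<\frac n2.$$
A root in the closed unit disc contributes real part at least $1/2$. So some root lies outside it.

(4) Let the chain move to each neighbour with probability $1/4$ and otherwise stay put. Let $c(i)=1\{i=1\}$ and $\delta\to\infty$. With $V^*=e^{\delta h^*}$,
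$$Q_{ij}=e^{\delta(c(i)-\lambda^*)}p(i,j)\frac{V^*(j)}{V^*(i)}.$$
The bound $Q_{11}\le1$ gives $e^{\delta\lambda^*}\ge\frac34e^\delta$. Hence $Q_{ii}\to0$ for $i\ge2$, and $Q_{i,i+1}Q_{i+1,i}\to0$ for all $i<n$. Downward induction from $n$ gives $Q_{i,i-1}\to1$ for $i\ge2$, and then $Q_{11}\to1$.

In the limit, the linearized Gauss–Seidel sweep sends the errors $(x,y)$ in $(h,\lambda)$ to $x_i'=x_1-iy$ and $y'=y+\gamma(x_1-ny)$. The block acting on $(x_1,y)$ has characteristic polynomial $(z-1)(z-1+\gamma n)+\gamma$. Its value at $-1$ is $4-\gamma(2n-1)<0$, so it has a root below $-1$. By continuity, the fixed point is unstable for large $\delta$. ∎

## 7. Concluding remarks

For birth–death chains with the reference state at one end, an eigenvalue condition gives the Jacobi-like RVI algorithm a range of constant step-sizes that is independent of the model and of the initial condition. No such range exists for general chains, or for the Gauss–Seidel-like algorithm on lazy birth–death chains.

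Several questions remain open. The best constant in (B) lies between $1/2$ and $2/3$. We do not know whether a model-independent range exists for birth–death chains without any eigenvalue condition, or for controlled chains with an interior reference state. Finally, our energy identity uses a constant step-size. The convergence theorems therefore cover schedules that are eventually constant in the stated ranges, but not schedules that keep changing.
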